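# A Short Proof of the Spectral-Margin Bound for Muon with Finite Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is run in practice with finitely many Newton–Schulz (NS) iterations. For separable multiclass data, Anonymous (2026) bounds its gap to the optimal spectral margin by a training term plus a path-weighted NS distortion. That proof, like those for exact-polar Muon, first shows that the momentum tracks the gradient up to a small relative error. We give a shorter, self-contained proof without this step. Adding a multiple of the momentum error to the loss yields a single one-step inequality, valid from the first iteration, and the theorem follows by summation. The argument uses no Hessian estimate, no expansion of the momentum over past gradients, and no burn-in phase. It proves the full theorem with explicit constants, for every nonincreasing learning rate that tends to zero and has a divergent sum.

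## 1 Introduction

Muon updates a weight matrix along an approximately orthogonalized momentum (Jordan et al., 2024). With exact orthogonalization, it maximizes the spectral margin in separable linear classification (Fan et al., 2025; Li et al., 2026). Anonymous (2026), which we call the *source paper*, treats finite NS depth. Its main result is a pathwise margin bound, stated as Theorem 4.1 and in general form as Theorem B.1. The loss vanishes for every depth sequence, and the margin gap is at most a vanishing term plus a weighted average of the NS alignment defects.

Momentum is the main difficulty in these proofs. The update is aligned with an average of old gradients, while the current gradient decays rapidly. The existing arguments therefore compare every old gradient with the current one and estimate a sum in which geometric weights compete with exponentially growing ratios. This leads us to ask:

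*Can the margin bound be proved without showing that the momentum tracks the gradient?*

It can. A large momentum error may make the loss increase, but the momentum recursion then removes a fixed fraction of that error. A suitable sum of the loss and the error therefore makes progress whether the error is large or small.

**Our Contributions.** We prove Theorems 4.1 and B.1 of the source paper from one such inequality (Lemma 4.5) and two elementary preparatory lemmas. No result of the source paper is assumed. Our constants have the same dependence on the numbers of samples and classes. They are linear in $1/(1-\beta)$, where $\beta$ is the momentum parameter, whereas the tracking constant in the original proof is exponential in this quantity. The proof also allows more general learning rates.

## 2 Related Work

**Implicit bias in linear classification.** Margin maximization by gradient and steepest descent was established by Telgarsky (2013), Soudry et al. (2018), and Gunasekar et al. (2018), among others. Zhang et al. (2024) obtain margin rates for Adam. Fan et al. (2025) and Li et al. (2026) obtain them for normalized steepest descent with momentum, including exact-polar Muon. These three papers control gradients and their differences by the average probability of a wrong label, and we do the same. Applying the inverse loss to the total loss gives the smoothed margin of Lyu & Li (2020) and Ji & Telgarsky (2021).

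**Theory of Muon with NS iterations.** Kim & Oh (2026) prove stationarity guarantees at finite depth. Wu et al. (2026) show that fixed depth with a positive normalization stabilizer selects the Frobenius margin, and they prove spectral recovery results without momentum. The source paper is the closest work, and its proof is the only one we know of the finite-NS margin bound with momentum. We retain its transform $\mathcal F(\ell)=\log(e^{n\ell}-1)$ and its final passage from loss to margin. The estimates in our Lemmas 4.3 and 4.4 also appear there in essentially the same form.

**Potentials for normalized methods.** Charging an inexact normalized step twice the gradient-estimation error is standard; see Cutkosky & Mehta (2020). Khirirat et al. (2024, Theorem 1) use a potential of the form "objective plus a multiple of step size times estimation error" to prove stationarity of normalized error feedback. Our potential has this form. What we add is to apply $\mathcal F$ to the whole potential, together with the comparison (14), which preserves the exact max-margin constant.

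## 3 Preliminaries

**Notations.** We use the trace inner product and write $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_{\mathrm{op}}$, and $\|\cdot\|_*$ for the Frobenius, spectral, and nuclear norms. Duality gives $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\mathrm{op}}$. The standard basis of $\mathbb R^k$ is $\mathbf e_1,\dots,\mathbf e_k$.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$. Put $Z_{ic}:=(\mathbf e_{y_i}-\mathbf e_c)h_i^\top$ and $p:=\min\{k-1,d\}$. The cross-entropy loss of $W\in\mathbb R^{k\times d}$ is the convex function

$$\mathcal L(W):=\frac1n\sum_{i=1}^n\log\Big(1+\sum_{c\ne y_i}e^{-\langle Z_{ic},W\rangle}\Big).$$

The class probabilities and the gradient are

$$\pi_{ic}(W):=\frac1{\sum_{b=1}^k\exp\big((\mathbf e_b-\mathbf e_c)^\top Wh_i\big)},\qquad \nabla\mathcal L(W)=-\frac1n\sum_{i,\,c\ne y_i}\pi_{ic}(W)Z_{ic}.\tag{1}$$

The minimum, optimal, and normalized margins are

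$$m(W):=\min_{i,\,c\ne y_i}\langle Z_{ic},W\rangle,\qquad \gamma_*:=\max_{\|W\|_{\mathrm{op}}\le1}m(W),\qquad \widehat\gamma(W):=\frac{m(W)}{\|W\|_{\mathrm{op}}}\quad(W\ne0).$$

We fix a matrix $W_*$ attaining the maximum that defines $\gamma_*$.

**Muon.** Fix $\beta\in[0,1)$ and any $W_0$. With $M_{-1}=0$ and $G_t:=\nabla\mathcal L(W_t)$, the iteration is

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad D_t=\sum_j\psi_t\Big(\frac{\sigma_j}{\|M_t\|_{\mathrm F}}\Big)u_jv_j^\top,\qquad W_{t+1}=W_t-\eta_tD_t,\tag{2}$$

where $M_t=\sum_j\sigma_ju_jv_j^\top$ is a compact singular value decomposition. We require only that

$$s\le\psi_t(s)\le1\qquad(0<s\le1).\tag{3}$$

**Newton–Schulz (NS).** Running $q_t\ge0$ cubic NS rounds corresponds to $\psi_t=\phi^{\circ q_t}$ with $\phi(s)=\frac32s-\frac12s^3$. Condition (3) holds because $\phi(s)-s=s(1-s^2)/2$ and $1-\phi(s)=(1-s)^2(1+s/2)$. It holds by definition for all admissible polynomials of the source paper. The choice $\psi_t\equiv1$ gives exact-polar Muon.

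## 4 Main Results

We state the margin bound, record what it implies about NS depth, and then prove it.

### 4.1 Pathwise Spectral-Margin Bound

The assumptions on the data are those of the source paper.

**Assumption 4.1** (Linear separability)**.** Some $W$ has $m(W)>0$. Equivalently, $\gamma_*>0$.

**Assumption 4.2** (Bounded inputs)**.** All inputs satisfy $\|h_i\|_1\le R$.

With $B:=\sqrt2R$, every matrix $(\mathbf e_b-\mathbf e_c)h_i^\top$ has nuclear norm at most $B$. Define the alignment and the directional defect of an update by

$$r_t:=\frac{\langle M_t,D_t\rangle}{\|M_t\|_*},\qquad e_t:=1-\frac{r_t}{\|D_t\|_{\mathrm{op}}},$$

and the accumulated quantities

$$H_T:=\sum_{t<T}\eta_t,\quad S_T:=\sum_{t<T}\eta_t^2,\quad A_T:=\sum_{t<T}\eta_t\|D_t\|_{\mathrm{op}},\quad E_T:=\sum_{t<T}\eta_t\|D_t\|_{\mathrm{op}}e_t.$$

Thus $A_T-E_T=\sum_{t<T}\eta_tr_t$. Writing $R_0:=\|W_0\|_{\mathrm{op}}$, we use the constants

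$$\begin{aligned}\lambda&:=\frac3{1-\beta},&\qquad C_2&:=\gamma_*R_0+n(\log k+BR_0+\lambda B\eta_0),\\ K&:=nB^2e^{B\eta_0},& C_3&:=\lambda(K+\gamma_*^2).\end{aligned}\tag{4}$$

**Theorem 4.1** (Pathwise spectral-margin bound)**.** *Let Assumptions 4.1 and 4.2 hold, and let the iterates satisfy (2) and (3). Suppose that $\eta_t>0$ is nonincreasing, $\eta_t\to0$, and $H_T\to\infty$.*

*(i) The matrices $G_t,M_t,D_t$ never vanish. For every $T\ge1$, we have $H_T/\sqrt p\le A_T-E_T\le A_T\le H_T$ and*

$$\log\big(e^{n\mathcal L(W_T)}-1\big)\le C_2+C_3S_T-\gamma_*(R_0+A_T-E_T).\tag{5}$$

*(ii) There is an integer $T_0\ge1$, depending only on $C_2,C_3,\gamma_*,p$ and the learning rates, such that every $T\ge T_0$ satisfies $W_T\ne0$ and*

$$\mathcal L(W_T)\le\frac1n\exp\Big(-\frac{\gamma_*H_T}{2\sqrt p}\Big),\qquad 0\le\gamma_*-\widehat\gamma(W_T)\le\frac{C_2+C_3S_T+\gamma_*E_T}{R_0+A_T}.\tag{6}$$

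*Moreover, $\mathcal L(W_T)\to0$, $m(W_T)\to\infty$, and $\|W_T\|_{\mathrm{op}}\to\infty$.*

*(iii) Let $\eta_t=\eta_0(t+1)^{-a}$ with $0<a\le1$. For $T\ge T_0$ and $C_0:=e^{C_1}/n$,*

$$\mathcal L(W_T)\le\begin{cases}C_0\exp\big(-C_1(T+1)^{1-a}\big)&\text{if }a<1,\text{ with }C_1:=\dfrac{\gamma_*\eta_0}{2(1-a)\sqrt p},\\[2mm] C_0(T+1)^{-C_1}&\text{if }a=1,\text{ with }C_1:=\dfrac{\gamma_*\eta_0}{2\sqrt p}.\end{cases}$$

None of $C_0,\dots,C_3,T_0$ depends on $T$ or on the maps $\psi_t$. The statement contains every conclusion of Theorem B.1 of the source paper, and cubic NS with $a=1/2$ gives its Theorem 4.1. With the other parameters fixed, (4) also gives the orders $C_2=O(n(1+\log k))$ and $C_3=O(n)$ obtained there.

**Comparison with earlier proofs.** The table shows how each proof handles the four parts of the problem.

| | Fan et al. (2025); Li et al. (2026), exact updates | Source paper | This paper |
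|---|---|---|---|
| Momentum error | Sum over past gradients, with an extra learning-rate assumption | Sum over past gradients, split at $t/2$, with cases $a<1$ and $a=1$ (Lemma B.13) | One triangle inequality |
| Curvature | Hessian bound and Taylor remainder | Hessian bound and Taylor remainder (Proposition B.12) | Convexity, reusing the gradient estimate needed for momentum |
| Steps that raise the loss | Excluded by a burn-in phase | Case split and a piecewise-linear penalty (Proposition B.12) | No separate treatment |
| From loss to margin | A loss rate first, then a second pass | Concave transform | The same transform |

The tracking lemma of the source paper is not implicit in our argument. Appendix A.2 gives a two-point dataset on which its best possible constant is $\exp(\Omega(1/(1-\beta)))$. The constant $C_3$ of the source paper inherits this growth, while (4) is linear in $1/(1-\beta)$. For exact updates, Li et al. (2026) already obtain polynomial dependence on $1/(1-\beta)$ by estimating the burn-in time, and in that setting their coefficient of $S_T$ has no factor $n$.

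### 4.2 Consequences for NS Depth

The recovery guarantees in Theorem 4.3 of the source paper follow as they do there. Write $\mathcal D_T:=E_T/A_T$ for the path-weighted defect.

**Corollary 4.2** (Spectral-margin recovery)**.** *In Theorem 4.1, take $\eta_t=\eta_0/\sqrt{t+1}$. For $T\ge T_0$,*

$$\gamma_*-\widehat\gamma(W_T)\le\frac{\sqrt p\,\big(C_2+C_3\eta_0^2(1+\log T)\big)}{\eta_0\sqrt T}+\gamma_*\mathcal D_T.\tag{7}$$

*If a run of length $T$ has all defects at most $\rho_T$, then $\mathcal D_T\le\rho_T$. Cubic NS satisfies $e_t\le(p-1)(2/3)^{q_t}/\mathrm e$, so $q_t\to\infty$ implies $\mathcal D_T\to0$ and $\widehat\gamma(W_T)\to\gamma_*$.*

The deduction is in Appendix A.1.

### 4.3 Proof of the Margin Bound

Lemmas 4.3 and 4.4 collect the facts we need about the loss and the update. Lemma 4.5 is the main step. For $\ell>0$, let

$$\mathcal F(\ell):=\log(e^{n\ell}-1),\qquad \zeta(\ell):=\frac1{\mathcal F'(\ell)}=\frac{1-e^{-n\ell}}n.$$

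The function $\zeta$ is positive, increasing, and $1$-Lipschitz. In particular, $\mathcal F$ is increasing and concave.

**Lemma 4.3** (Cross-entropy gradients)**.** *For all $W,W'$ with $\|W'-W\|_{\mathrm{op}}\le\eta\le\eta_0$,*

$$\|\nabla\mathcal L(W)\|_*\ge\langle-\nabla\mathcal L(W),W_*\rangle\ge\gamma_*\,\zeta(\mathcal L(W)),\tag{8}$$

$$\|\nabla\mathcal L(W')-\nabla\mathcal L(W)\|_*\le K\eta\,\zeta(\mathcal L(W)).\tag{9}$$

*Proof.* Draw a label for each example independently from the probabilities $\pi_{ic}(W)$. The expected fraction of wrong labels is $\Pi:=\frac1n\sum_{i,\,c\ne y_i}\pi_{ic}(W)$. At least one label is wrong with probability $1-e^{-n\mathcal L(W)}$, and in that event the fraction lies in $[1/n,1]$. Hence

$$\zeta(\mathcal L(W))\le\Pi\le n\,\zeta(\mathcal L(W)).$$

By (1), $\langle-\nabla\mathcal L(W),W_*\rangle\ge\gamma_*\Pi$, which gives (8). Replacing $W$ by $W'$ changes each exponent in (1) by at most $B\eta$, so

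$$|\pi_{ic}(W')-\pi_{ic}(W)|\le(e^{B\eta}-1)\,\pi_{ic}(W)\le B\eta e^{B\eta_0}\pi_{ic}(W).$$

Since $\|Z_{ic}\|_*\le B$, the gradient changes by at most $B^2e^{B\eta_0}\eta\,\Pi$ in nuclear norm. This gives (9). □

**Lemma 4.4** (Alignment of the update)**.** *The matrices $G_t,M_t,D_t$ are nonzero, and $p^{-1/2}\le r_t\le\|D_t\|_{\mathrm{op}}\le1$.*

*Proof.* By (8), every $G_t$ has negative inner product with $W_*$. By induction, so does every $M_t$. The rows of each $Z_{ic}$ sum to zero, so the rows of $M_t$ do too, and $\operatorname{rank}M_t\le p$. By (3) and Cauchy–Schwarz,

$$\langle M_t,D_t\rangle\ge\sum_j\frac{\sigma_j^2}{\|M_t\|_{\mathrm F}}=\|M_t\|_{\mathrm F}\ge\frac{\|M_t\|_*}{\sqrt p}>0.$$

Duality gives $r_t\le\|D_t\|_{\mathrm{op}}$, and (3) gives $\|D_t\|_{\mathrm{op}}\le1$. □

We now add the momentum error to the loss. Define

$$\Delta_t:=\|M_t-G_t\|_*,\qquad V_t:=\mathcal L(W_t)+\lambda\eta_t\Delta_t>0.$$

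**Lemma 4.5** (One-step inequality)**.** *For every $t\ge0$,*

$$\mathcal F(V_{t+1})\le\mathcal F(V_t)-\gamma_*\eta_tr_t+C_3\eta_t^2.\tag{10}$$

*Proof.* Write $\zeta_t:=\zeta(\mathcal L(W_t))$ and $x:=\gamma_*\eta_tr_t$, so that $0<x\le\gamma_*\eta_t$. By (9), $\|G_{t+1}-G_t\|_*\le K\eta_t\zeta_t$.

*The loss.* Lemma 4.4 and (8) give

$$\langle G_t,D_t\rangle\ge r_t\|M_t\|_*-\Delta_t\ge r_t\|G_t\|_*-2\Delta_t\ge\gamma_*r_t\zeta_t-2\Delta_t.$$

The tangent inequality for the convex function $\mathcal L$ at $W_{t+1}$ then yields

$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\eta_t\langle G_{t+1},D_t\rangle\le-x\zeta_t+2\eta_t\Delta_t+K\eta_t^2\zeta_t.\tag{11}$$

*The momentum error.* Since $M_{t+1}-G_{t+1}=\beta(M_t-G_{t+1})$, we have $\Delta_{t+1}\le\beta(\Delta_t+K\eta_t\zeta_t)$. Using $\eta_{t+1}\le\eta_t$ and $\lambda\beta=\lambda-3$,

$$\lambda\eta_{t+1}\Delta_{t+1}-\lambda\eta_t\Delta_t\le-3\eta_t\Delta_t+(\lambda-3)K\eta_t^2\zeta_t.\tag{12}$$

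*Their sum.* Adding (11) and (12) gives

$$V_{t+1}-V_t\le-(x\zeta_t+\eta_t\Delta_t)+\lambda K\eta_t^2\zeta_t.\tag{13}$$

Because $\zeta$ is increasing and $1$-Lipschitz, $\zeta_t\le\zeta(V_t)\le\zeta_t+\lambda\eta_t\Delta_t$. Therefore

$$x\zeta_t+\eta_t\Delta_t\ge\min\{x,1/\lambda\}\,\zeta(V_t)\ge(x-\lambda x^2)\,\zeta(V_t).\tag{14}$$

The last step holds because $x-\lambda x^2$ is at most $x$ and is negative when $x>1/\lambda$. Substituting (14), $x^2\le\gamma_*^2\eta_t^2$, and $\zeta_t\le\zeta(V_t)$ into (13), we obtain

$$V_{t+1}-V_t\le(-x+C_3\eta_t^2)\,\zeta(V_t).$$

Concavity gives $\mathcal F(V_{t+1})-\mathcal F(V_t)\le(V_{t+1}-V_t)/\zeta(V_t)$, which proves (10). □

*Proof of Theorem 4.1.* (i) Lemma 4.4 gives the nonvanishing and the inequalities among $H_T$, $A_T$, and $E_T$. At initialization, $\mathcal L(W_0)\le\log k+BR_0$ and $\Delta_0=\beta\|G_0\|_*\le B$. Thus $\mathcal F(V_0)\le nV_0\le C_2-\gamma_*R_0$. Summing (10) over $t<T$ and using $\mathcal L(W_T)\le V_T$ proves (5).

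(ii) For every $W$,

$$e^{n\mathcal L(W)}-1=\prod_{i=1}^n\Big(1+\sum_{c\ne y_i}e^{-\langle Z_{ic},W\rangle}\Big)-1\ge\max\big\{n\mathcal L(W),\,e^{-m(W)}\big\}.\tag{15}$$

Since $\eta_t\to0$ and $H_T\to\infty$, we have $S_T/H_T\to0$. Choose $T_0$ so that $C_2+C_3S_T\le\gamma_*H_T/(2\sqrt p)$ for all $T\ge T_0$. For these $T$, the right side of (5) is at most $-\gamma_*H_T/(2\sqrt p)$. By (15), this gives the loss bound in (6) and

$$\gamma_*\|W_T\|_{\mathrm{op}}\ge m(W_T)\ge\frac{\gamma_*H_T}{2\sqrt p}>0,$$

from which $W_T\ne0$ and the three limits follow. Finally, $m(W_T)>0$ and $\|W_T\|_{\mathrm{op}}\le R_0+A_T$, so (5) and (15) give

$$\gamma_*\ge\widehat\gamma(W_T)\ge\frac{m(W_T)}{R_0+A_T}\ge\gamma_*-\frac{C_2+C_3S_T+\gamma_*E_T}{R_0+A_T}.$$

(iii) Insert $H_T\ge\eta_0\int_1^{T+1}s^{-a}\,ds$ into the loss bound in (6). □

## 5 Discussion and Conclusion

The pathwise margin bound is the sum of the one-step inequalities (10). The momentum error costs the loss at most $2\eta_t\Delta_t$ per step, and its contraction returns $3\eta_t\Delta_t$ to the potential. The surplus is what allows (14) to measure progress against the whole potential. The error never has to be small relative to the gradient, so the history of the momentum never has to be examined.

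As in the source paper, the result concerns full-batch training of a linear classifier on separable data, with no stabilizer in the Frobenius normalization. The fixed-depth counterexamples and other lower bounds of that paper are separate results, which we have not reproved.

## A Supplementary Arguments

Neither subsection is used in the proof of Theorem 4.1.

### A.1 Proof of Corollary 4.2

Inequality (7) follows from (6), using $A_T\ge H_T/\sqrt p\ge\eta_0\sqrt{T/p}$ and $S_T\le\eta_0^2(1+\log T)$. The quantity $\mathcal D_T$ is a weighted average of $e_0,\dots,e_{T-1}$ whose total weight $A_T$ diverges. It is therefore at most the largest of these defects, and it tends to zero if $e_t\to0$.

It remains to bound $e_t$ for cubic NS. We use the scalar envelope of the source paper, which can be checked directly in this case. On $[0,1]$,

$$(1-s)(1+s/2)^2=1-\tfrac34s^2-\tfrac14s^3\le1,$$

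so $1-\phi(s)=(1-s)^2(1+s/2)\le(1-s)^{3/2}$. Iterating, with $\Lambda:=(3/2)^{q_t}$, gives

$$s\big(1-\psi_t(s)\big)\le s(1-s)^\Lambda\le se^{-\Lambda s}\le\frac1{\mathrm e\Lambda}.$$

Let $s_j:=\sigma_j/\|M_t\|_{\mathrm F}$. Then

$$e_t=\frac{\sum_js_j\big(1-\psi_t(s_j)/\|D_t\|_{\mathrm{op}}\big)}{\sum_js_j}.$$

The denominator is at least one. In the numerator, a term with the largest $\psi_t(s_j)$ vanishes. Each of the at most $p-1$ other terms is at most $1/(\mathrm e\Lambda)$, because $\|D_t\|_{\mathrm{op}}\le1$. □

### A.2 The Size of the Relative Tracking Constant

Lemma B.13 of the source paper provides a constant $C_\xi$ with $\Delta_t\le C_\xi\eta_t\|G_t\|_*$ for all $t$, and its equation (39) takes $C_3\ge2nBC_\xi$.

**Proposition A.1** (Exponential tracking constant)**.** *Take $k=2$, $d=1$, the samples $(h_1,y_1)=(1,1)$ and $(h_2,y_2)=(-1,2)$, $W_0=0$, and $\eta_t=\eta_0/\sqrt{t+1}$. For $\beta\in(0,1)$ and $\kappa:=\log(1/\beta)$,*

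$$\sup_{t\ge0}\frac{\Delta_t}{\|G_t\|_*}\ge\frac{\beta(1-\beta)}2\exp\Big(\frac{\eta_0^2}{2\kappa}\Big)-1.$$

*Hence, for fixed $\eta_0$, every valid $C_\xi$ is $\exp(\Omega(1/(1-\beta)))$ as $\beta\to1$.*

*Proof.* Both margin matrices equal $Z=(1,-1)^\top$. Every $G_t$ and $M_t$ is a negative multiple of $Z$, and (3) forces $\psi_t(1)=1$. Thus $D_t=-Z/\sqrt2$ and $G_t=-Z/(1+e^{\sqrt2H_t})$. Keeping only the contribution of $G_0$ to $M_t$ and using $H_t\ge\eta_0\sqrt t$, we get

$$1+\frac{\Delta_t}{\|G_t\|_*}\ge\frac{\|M_t\|_*}{\|G_t\|_*}\ge\frac{1-\beta}2\exp\big(\eta_0\sqrt{2t}-\kappa t\big).$$

At $t=\lceil\eta_0^2/(2\kappa^2)\rceil$, the exponent is at least $\eta_0^2/(2\kappa)-\kappa$. This proves the inequality. The last claim follows from $\eta_t\le\eta_0$ and $\kappa\sim1-\beta$. □
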